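# Exact Jacobian Corrections for Invertible Programs, with Matching Black-Box Bounds on AD Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic programming systems use automatic differentiation (AD) to compute the Jacobian determinants in change-of-variables formulas and reversible-jump acceptance ratios. In $n$ dimensions this takes $n$ passes of AD. We show that if the map comes with a program for its inverse, as every involution does, then exact inference needs only $O(1+D(J))$ expected passes of forward- and reverse-mode AD. Here $D(J)=\min_{c>0}\sum_i\min\{1,\log^2(\sigma_i/c)\}$, and the $\sigma_i$ are the singular values of the Jacobian $J$. In exact real arithmetic, our algorithm gives positive unbiased estimates of $|\det J|$ and its reciprocal. It also gives a Metropolis–Hastings step that satisfies detailed balance and accepts at least half as often as the step that computes the determinant. It needs no information about the spectrum, and it applies to higher-order, recursive programs with piecewise-analytic primitives. The cost is optimal in the worst case over Jacobians with $D(J)\le d$: every exact Markov kernel with only black-box access to the target and the map needs $\Omega(d)$ queries per jump between models. The inverse is essential. Without it, a nonnegative estimator that is unbiased for all invertible $J$ needs $n$ passes to return a nonzero value, for almost every $J$.

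## 1 Introduction

When a probabilistic program transforms a random vector, or proposes a reversible jump, the inference engine must account for a change of volume. Lew, Huot and Mansinghka [2021] showed that AD may safely be used for this purpose, even if the program branches and recurses, and even if its inputs lie on a set of measure zero where AD is wrong. Their result leaves open how much differentiation is needed. A gradient costs one pass, but a Jacobian matrix costs one pass per dimension.

We determine the cost of an *exact* Jacobian correction when the program is accessed through AD. For an invertible $n\times n$ matrix $J$ with singular values $\sigma_i$, and for $\varepsilon>0$, put

$$D_\varepsilon(J)=\min_{c>0}\sum_{i=1}^n\min\Big\{1,\frac{\log^2(\sigma_i/c)}{\varepsilon^2}\Big\},\qquad D(J)=D_1(J).$$

This is a soft count of the directions in which $J$ differs from a scaled rotation. We have $D_\varepsilon\le\min\{n,D/\varepsilon^2\}$ for $\varepsilon\le1$. Working throughout in exact real arithmetic, we answer three questions.

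- **Can the correction be exact without forming the Jacobian?** Yes, given a program for the inverse map and both modes of AD. For $\varepsilon\le1/2$, an expected $O(\log(1/\varepsilon)+D_\varepsilon(J))$ passes give positive unbiased weights, and a reversible kernel whose acceptance probability is at least $1-\varepsilon$ times the ideal one (Theorems 1 and 2). Neither the dimension nor the condition number appears in the bound.

- **Could a different sampler do better?** Not in the worst case, if it treats the target and the map as black boxes and keeps no memory between steps. For $32\le d\le n/2$ there are targets with $D(J)\le d$ on which any such exact kernel spends $\Omega(d)$ queries per jump. Under a hard budget of $K$ queries, the best worst-case jump probability is $\exp(-\Theta(d/K))$, up to constant factors, for Jacobians near the identity (Theorems 2 and 3).

- **Is the inverse program needed?** Yes, unless something is promised about the spectrum. Without the inverse, nonnegative unbiased estimation takes $n$ passes for almost every $J$, however small $D(J)$ is (Theorem 4).

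The quantity $D$ is small for many moves. Suppose $J=c(O+L+H)$, where $O$ is orthogonal and $L$ has rank $\ell$. Then $O+L$ has at least $n-2\ell$ singular values equal to $1$, so Mirsky's inequality gives $D(J)\le2\ell+3\|H\|_F^2$. A move that recomputes $\ell$ coordinates and permutes the others thus costs $O(1+\ell)$ passes, with no annotation. The same holds after a change of orthonormal basis, or after a dense perturbation of bounded Frobenius norm.

Section 2 describes what AD provides and recalls a classical one-sample correction. Section 3 constructs our estimator. Its main device is a sequence of shears that spreads the determinant over many copies of the state space. Section 4 gives the applications and the lower bounds.

**Related work.** Table 1 compares the available methods. Our semantic setting is that of Lee et al. [2020], Lew et al. [2021] and Huot et al. [2023]. Cusumano-Towner et al. [2020] automate reversible jumps with AD, and shrink the determinant by tracking copied coordinates. Radul and Alexeev [2021] treat changes of variables on submanifolds.

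Replacing a determinant by a Gaussian variable is the pseudofermion method of lattice field theory [Weingarten and Petcher, 1981; see also Sohl-Dickstein, 2020]. That field also introduced the reduction of noise by factoring the matrix [Hasenbusch, 2001], by taking its roots [Clark and Kennedy, 2007], and by treating extreme modes exactly [Knechtli and Wolff, 2003]. Peng and Gao [2026] use a separate probe for each integration step of a flow. Karagiannis and Andrieu [2013] improve reversible jumps by annealing. Combining random probes with a randomized range finder is the idea of Hutch++ [Meyer et al., 2021].

We use these ideas. What we add is a way to take roots in which approximation error cannot affect exactness, together with matching bounds. Our lower bound uses rotation invariance in the manner of Wimmer et al. [2014] and Braverman et al. [2020].

| Method | Cost | Requires | Result |
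|---|---|---|---|
| Full Jacobian | $n$ passes | | exact |
| One Gaussian probe | $O(1)$ passes | inverse | exact, but acceptance can be $e^{-\Omega(D)}$ |
| Root splitting [Clark and Kennedy] | linear solves for each root | spectral interval | exact up to approximation error |
| Per-step probes [Peng and Gao] | one probe per step | factorization into steps | unbiased weight |
| Random series [Chen et al., 2019] | random number of passes | $\Vert J-I\Vert<1$ | unbiased for $\log\det J$ |
| This paper | $O(1+D)$ expected passes | inverse | exact, with at least half the ideal acceptance |

*Table 1: Ways to account for a Jacobian determinant.*

## 2 Background: intensional Jacobians and randomized corrections

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 Invertible Programs

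An *analytic set* is a subset of an open set cut out by finitely many conditions $h>0$ or $h\le0$, with $h$ analytic. Consider a higher-order, recursive program of first-order type, with piecewise-analytic primitives. Its domain splits into countably many analytic sets $A_\alpha$. On $A_\alpha$ the program agrees with an analytic function $f_\alpha$ defined nearby, and forward-mode AD multiplies by the derivative of $f_\alpha$ [Lew et al., 2021; Huot et al., 2023]. This matrix is the *intensional Jacobian* $G_f(x)$. Reverse mode, applied to the same executed operations, multiplies by its transpose.

**Definition.** A *state space* is a countable disjoint union of labelled, embedded analytic submanifolds of Euclidean spaces. It carries the volume measure $\lambda$ of each piece. We assume given a measurable choice of matrix $O(x)$ whose columns are an orthonormal basis of the tangent space at $x$.

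For the usual spaces of traces, each piece is some $\mathbb R^n$ and $O(x)=I$.

**Definition.** An *invertible program* is a pair of programs that halt on all states and compute mutually inverse maps $f:S\to S'$ and $g:S'\to S$ between state spaces. We require that $x$ and $f(x)$ lie in pieces of equal dimension. We set $J(x)=O(f(x))^\top G_f(x)\,O(x)$.

**Proposition 1.** *The map $f$ is an analytic diffeomorphism between open sets of full measure in $S$ and $S'$. On the first set, $J(x)$ is the matrix of its differential, and $J(x)^{-1}=O(x)^\top G_g(f(x))\,O(f(x))$.*

The proof is in Appendix A.1. So at almost every state, one run of AD on $f$ or $g$ multiplies a vector by any one of
$$J,\qquad J^\top,\qquad J^{-1},\qquad J^{-\top}.$$
We call such a product a *pass*, and passes are the only cost we count. For an involution, $g=f$.

### 2.2 Challenges: Noise, Roots, and Unknown Spectra

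Unbiasedness alone does not justify using an estimate in an acceptance ratio. The forward and reverse estimates must also be related.

**Definition.** Positive random variables $(W^+,W^-)$ are *balanced for* $w>0$ if, for every measurable $\varphi\ge0$,
$$\mathbb E[W^+\varphi(W^+)]=w\,\mathbb E[\varphi(1/W^-)].$$
Their *errors* are $Z^\pm=\log(W^\pm w^{\mp1})$.

Taking $\varphi(u)$ to be $1$, $1/u$ and $\min\{1/u,\rho\}$ gives, for every $\rho>0$,

$$\mathbb EW^+=w,\qquad \mathbb EW^-=1/w,\qquad \mathbb E\min\{1,\rho W^+\}=\rho w\,\mathbb E\min\{1,W^-/\rho\}.\tag{1}$$

A mixture of pairs balanced for $w$ is balanced for $w$. For $a>0$, the pair $(aW^+,W^-/a)$ is balanced for $aw$.

**Lemma 1 (Gaussian probe).** *Let $T$ be invertible, and let $p$ be a standard Gaussian vector. The pair*
$$W_T^\pm=\exp\big((|p|^2-|T^{\mp1}p|^2)/2\big)$$
*is balanced for $|\det T|$. If $\|T^\top T-I\|\le1/2$ and $\eta=\|T^\top T-I\|_F$, then $0\le-\mathbb EZ^\pm\le2\eta^2$ and $\operatorname{Var}Z^\pm\le2\eta^2$.*

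*Proof.* Let $\gamma$ be the Gaussian density, so that $W_T^\pm=\gamma(T^{\mp1}p)/\gamma(p)$. Substituting $p=Tq$ in $\int\gamma(T^{-1}p)\varphi(W_T^+)\,dp$ proves balance.

Let $u_i$ be the eigenvalues of $T^\top T-I$. Then $Z^-=-\frac12\sum_i(u_i\xi_i^2-\log(1+u_i))$, with independent standard Gaussians $\xi_i$. The same formula holds for $Z^+$ with $u_i$ replaced by $(1+u_i)^{-1}-1$, which is at least $-1/3$ and at most $2|u_i|$ in size. Now use $\operatorname{Var}\xi_i^2=2$ and $0\le u-\log(1+u)\le u^2$ for $u\ge-1/2$. ∎

With $T=J$, the probe is useful only when $\eta=O(1)$. For a positive definite $J$ near the identity, using $k$ copies of $J^{1/k}$ would divide $\eta^2$ by about $k$. But AD does not supply this root, and an approximate root has the wrong determinant. Moreover, a polynomial approximation is accurate only on a chosen spectral interval, and a user's program comes with no such interval.

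## 3 Balanced Weights from Few Passes

We avoid these problems by using approximations only inside matrices of determinant one. A poor approximation then adds noise but no bias.

### 3.1 Spreading the Determinant

Let $B$ be an invertible $n\times n$ matrix, and put $F=B^\top B-I$. Given an integer $k\ge2$, set $q=\lceil\log_2k\rceil$ and $k_i=\lceil k2^{-i}\rceil$. Let $X_1,\dots,X_m$ be the list that contains, for each $i=1,\dots,q$, exactly $k_i$ copies of
$$\frac{(-F)^i}{2ik_i}.$$
Their sum is a Taylor polynomial of $-\frac12\log(I+F)$. The terms of high degree are expensive, but they are also small, so few copies of them are needed.

On vectors $(p_0,\dots,p_m)\in(\mathbb R^n)^{m+1}$, let $S_j$ be the shear that makes the simultaneous updates
$$p_0\leftarrow p_0+X_j(p_0+p_j),\qquad p_j\leftarrow p_j-X_j(p_0+p_j).$$
Define
$$T=(B\oplus I\oplus\dots\oplus I)\,S_m\cdots S_1.$$

**Lemma 2.** *For every invertible $B$ we have $|\det T|=|\det B|$. Both $T$ and $T^{-1}$ can be applied using $O(k)$ products with $B$, $B^\top$ and $B^{-1}$. If $\|F\|\le1/2$, then*
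$$\|T^\top T-I\|_F\le\frac{C\|F\|_F}{\sqrt k},\qquad\|T^\top T-I\|\le\frac C{\sqrt k}.$$

*Proof.* The shear $S_j$ preserves $p_0+p_j$, so $(S_j-I)^2=0$. Hence $\det S_j=1$, and $S_j^{-1}$ is obtained by negating $X_j$. Applying all the shears takes $\sum_i2ik_i\le4k+q(q+1)$ products.

Now suppose $\|F\|\le1/2$. Each $X_j$ is a polynomial in $F$. In an eigenbasis of $F$, the matrix $T^\top T$ is therefore a direct sum of blocks $T_t^\top T_t$, one for each eigenvalue $t$. The matrix $T_t$ is our construction in dimension one, with $B=\sqrt{1+t}$ and with scalars $x_j$ in place of the $X_j$. Since $|t|\le1/2$,

$$\sum_j|x_j|\le\frac{\log2}2,\qquad\sum_jx_j^2\le\sum_{i\ge1}\frac{2^it^{2i}}{4i^2k}\le\frac{t^2}k,\qquad\Big|\sum_jx_j+\frac12\log(1+t)\Big|\le|t|^{q+1}\le\frac{|t|}k.\tag{2}$$

Put $a_j=\prod_{i\le j}(1+x_i)$. By the first inequality, every ratio $a_j/a_i$ with $0\le i\le j$ lies in $[1/2,2]$. After $j$ shears, coordinate $0$ holds
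$$z_j=a_jp_0+\sum_{i\le j}x_i\frac{a_j}{a_i}\,p_i,$$
which is a linear form in the input of norm at most $3$.

For $j\ge1$, output coordinate $j$ is $p_j-x_j(p_j+z_{j-1})$. So row $j$ of $T_t-I$ has norm at most $4|x_j|$.

Output coordinate $0$ is $\sqrt{1+t}\,z_m$. Its off-diagonal coefficients have norm at most $3(\sum_j x_j^2)^{1/2}$. Its diagonal coefficient is $\sqrt{1+t}\,a_m$, whose logarithm is at most $C|t|/k$ in size by (2).

Thus $\|T_t-I\|_F\le C|t|/\sqrt k$, and the same bound follows for $T_t^\top T_t-I$. Summing squares over the eigenvalues gives the first estimate. Taking the maximum gives the second. ∎

### 3.2 Removing Extreme Singular Values

To arrange that $\|F\|\le1/2$, we rescale $J$ and treat a subspace exactly. The inverse program lets us do this while keeping an explicit inverse.

Let $c>0$, and let $Q$ be an $n\times\ell$ matrix with orthonormal columns. Let $Q'$ be an orthonormal basis for the range of $J^{-\top}Q$. Write $\Pi=QQ^\top$ and $\Pi'=Q'Q'^\top$, and set
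$$B=Q'Q^\top+c^{-1}J(I-\Pi),\qquad a=c^{\,n-\ell}\,|\det(Q'^\top JQ)|.$$

**Lemma 3.** *We have $|\det J|=a|\det B|$, and*
$$B^{-1}=QQ'^\top+cJ^{-1}(I-\Pi'),\qquad B^\top B-I=(I-\Pi)(c^{-2}J^\top J-I)(I-\Pi).$$
*Computing $Q'$ and $a$ takes $2\ell$ passes. After that, each product with $B$, $B^\top$ or $B^{-1}$ takes one pass.*

*Proof.* If $v\perp Q$, then $Jv\perp J^{-\top}Q$. So $J$ maps $Q^\perp$ bijectively onto $Q'^\perp$. With respect to these splittings, $J$ is block triangular, with diagonal blocks $Q'^\top JQ$ and $J|_{Q^\perp}$. The matrix $B$ is block diagonal, with blocks $I$ and $c^{-1}J|_{Q^\perp}$. All the claims follow. ∎

### 3.3 The Algorithm

Fix $\varepsilon\in(0,1/2]$. Let $\delta\le1$ be a small absolute constant, and let $k_0=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large. For $k=k_0,2k_0,4k_0,\dots$, do the following with fresh randomness.

1. If $k\ge n$, compute $J$ in full and return $W^\pm=|\det J|^{\pm1}$.
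2. Draw a uniformly random $n\times k$ matrix $U$ with orthonormal columns. Let $c^2$ be the $\lceil k/2\rceil$-th largest eigenvalue of $U^\top J^\top JU$.
3. Draw a standard Gaussian $n\times k$ matrix $\Gamma$. Let $Q$ be an orthonormal basis for the range of $(c^{-2}J^\top J-I)\Gamma$. Define $B$ and $a$ as in Section 3.2, and put $F=B^\top B-I$.
4. Draw standard Gaussian vectors $v_0,\dots,v_k$. Move to the next value of $k$ unless
$$\sum_{i=1}^k|Fv_i|^2\le\tfrac12\delta\varepsilon^2k^2\qquad\text{and}\qquad|F^kv_0|\le4^{-k}.$$
5. Define $T$ from $B$ and $k$ as in Section 3.1. Return $W^\pm=a^{\pm1}W_T^\pm$.

Each round takes $O(k)$ passes. The next lemma, proved in Appendix A.2, says that steps 2 and 3 succeed once $k$ is comparable to $D_\varepsilon$.

**Lemma 4.** *There is a constant $C_\delta$ with the following property. If $C_\delta(1+D_\varepsilon(J))\le k<n$, then with probability at least $9/10$ we have $\|F\|\le1/8$ and $\|F\|_F^2\le\delta\varepsilon^2k/40$.*

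**Theorem 1.** *For every invertible $J$ and every $\varepsilon\in(0,1/2]$, the algorithm returns a pair balanced for $|\det J|$, whose errors satisfy*
$$\mathbb E\min\{1,|Z^\pm|\}\le\varepsilon/4.$$
*It uses $O(\log(1/\varepsilon)+D_\varepsilon(J))$ passes in expectation, and $O(n)$ passes in the worst case.*

*Proof.* **Balance.** Condition on everything before step 5. By Lemmas 1–3, the output is balanced for $a|\det T|=|\det J|$, whatever $c$, $Q$ and $k$ are. The output of step 1 is also balanced. Hence so is the mixture.

**Accuracy.** Call a round *good* if $\|F\|\le1/2$ and $\|F\|_F^2\le\delta\varepsilon^2k$. We bound the chance that a round which is not good passes step 4.

If $\|F\|>1/2$, then $|F^kv_0|\ge2^{-k}|\xi|$, where $\xi$ is the component of $v_0$ along an extreme eigenvector. So the second test passes with probability at most $2^{-k}$.

Suppose instead that $\mu=\|F\|_F^2>\delta\varepsilon^2k$. The variables $Y_i=|Fv_i|^2$ are nonnegative, with mean $\mu$ and second moment at most $3\mu^2$. Hence $\mathbb Ee^{-uY_i}\le\exp(-u\mu+3u^2\mu^2/2)$ for $u\geq 0$. Taking $u=1/(6\mu)$ shows that $\sum_iY_i\le k\mu/2$ has probability at most $e^{-k/24}$.

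By the choice of $k_0$, these probabilities sum to at most $\varepsilon/8$ over all rounds. In a good round, Lemma 2 gives $\|T^\top T-I\|\le1/2$ and $\eta\le C\sqrt\delta\,\varepsilon$. Lemma 1 then bounds the conditional mean of $|Z^\pm|$ by $\sqrt2\eta+2\eta^2$. This is at most $\varepsilon/8$ for small $\delta$. Step 1 has no error.

**Cost.** Suppose the conclusion of Lemma 4 holds. By Markov's inequality, the first test fails with probability at most $1/20$. Also $\mathbb E|F^kv_0|^2\le64k\cdot8^{-2k}$, so the second test fails with probability at most $64k\cdot4^{-k}\le1/20$.

Thus each round with $k\ge C_\delta(1+D_\varepsilon(J))$ is the last with probability at least $3/4$. Since $k$ only doubles, the expected cost is $O(k_0+D_\varepsilon(J))$. Step 1 gives the worst-case bound. ∎

## 4 Applications to Probabilistic Programming

**Densities of transformed variables.** Let $x$ have density $\pi$ with respect to $\lambda$, and let $f$ be an invertible program. By Proposition 1, the density of $y=f(x)$ is $\pi(x)/|\det J(x)|$ almost everywhere. Run the algorithm on $J(x)$. By (1), $\pi(x)W^-$ is an unbiased estimate of this density, and $W^+/\pi(x)$ is an unbiased estimate of its reciprocal where $\pi(x)>0$. These are the two kinds of estimate used in the stochastic probability interface of Lew et al. [2023]. The support may be a lower-dimensional manifold, provided its tangent bases $O$ are supplied.

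**Involutive MCMC.** Let $f:S\to S$ be an invertible program with $g=f$, and let $\pi$ be an unnormalized target density. At a state with $\pi(x)>0$, put $\rho=\pi(f(x))/\pi(x)$. The *ideal* kernel moves to $f(x)$ with probability
$$\alpha_*(x)=\min\{1,\rho\,|\det J(x)|\}.$$
Our kernel flips a fair coin. On heads it computes $W=W^+$ for the matrix $J(x)$. On tails it computes $W=W^-$ for the matrix $J(x)^{-1}$. It then moves to $f(x)$ with probability $\min\{1,\rho W\}$. On the null set excluded by Proposition 1, it stays put if a computation is undefined. Let $\alpha(x)$ be its overall probability of acceptance.

**Theorem 2.** *(a) With the weights of Theorem 1, this kernel is reversible for $\pi\lambda$. At almost every state it satisfies $\alpha\ge(1-\varepsilon)\alpha_*$ and uses $O(\log(1/\varepsilon)+D_\varepsilon(J(x)))$ expected passes.*

*(b) For every $K$ above an absolute constant, there is a choice of weights for which the kernel is reversible and never uses more than $K$ passes. At almost every state where all singular values of $J(x)$ lie in $[e^{-1/5},e^{1/5}]$, it satisfies*
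$$\alpha\ge\tfrac12\exp\Big(-\frac CK\sum_i\log^2\sigma_i\Big)\,\alpha_*.$$

*Proof.* By Proposition 1, $J(f(x))=J(x)^{-1}$ almost everywhere. So heads at $x$ and tails at $f(x)$ use the two members of one balanced pair. The same is true of tails at $x$ and heads at $f(x)$. Applying the last identity of (1) to both pairs gives
$$\pi(x)\,\alpha(x)=\pi(f(x))\,\alpha(f(x))\,|\det J(x)|.$$
If either density vanishes, both sides are zero. By the change-of-variables formula, this identity is detailed balance.

Write $W=|\det J(x)|e^Z$. Then $\alpha\ge\alpha_*\,\mathbb E\min\{1,e^Z\}$. Part (a) follows from Theorem 1, because $\min\{1,e^Z\}\ge1-\min\{1,|Z|\}$ and $D_\varepsilon(J^{-1})=D_\varepsilon(J)$.

For (b), use $W_T^\pm$, where $B$ is the given matrix itself and $k=\lfloor K/C\rfloor$. The hypothesis gives $\|F\|\le1/2$ and $\|F\|_F^2\le9\sum_i\log^2\sigma_i$. Lemmas 1 and 2 then give $-\mathbb EZ\le(C/K)\sum_i\log^2\sigma_i$. Since $\mathbb Ee^Z=1$, the inequality of Bretagnolle and Huber [1979] gives $\mathbb E\min\{1,e^Z\}\ge\frac12\exp(\mathbb EZ)$. ∎

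Part (a) compares the two kernels pointwise. So in any mixture of reversible moves, using our kernel in place of the ideal one retains at least a fraction $1-\varepsilon$ of the spectral gap.

**A matching lower bound for exact kernels.** Fix $0<s\le1$ and an integer $m\le n/2$, and put $d=s^2m$. For an orthogonal projection $P$ of rank at most $m$, consider two models with parameters in $\mathbb R^n$:
$$\pi_P(0,x)=e^{-|x|^2/2},\qquad\pi_P(1,y)=e^{-sm}\,e^{-|e^{-sP}y|^2/2}.$$
The involution $f_P$ exchanges $(0,x)$ with $(1,e^{sP}x)$. It transports each model exactly onto the other, and its Jacobians satisfy $D(J)\le d$. The only difficulty is the determinant.

A *query* returns $Pv$ for a chosen vector $v$. Since $e^{\pm sP}=I+(e^{\pm s}-1)P$, one query suffices for a pass. It also suffices to evaluate $f_P$, $\pi_P$ or $\nabla\pi_P$ at any point.

An *exact black-box kernel* is a randomized algorithm that knows $n$, $s$ and $m$, receives the current state, makes adaptive queries, and returns a new state. For every $P$ as above it must leave $\pi_P$ invariant. It need not be reversible, and it need not propose $f_P(x)$. At stationarity, let $\beta_P$ be its probability of changing model in one step, and let $q_P$ be its expected number of queries in one step.

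**Theorem 3.** *Suppose $d\ge32$.*

*(a) For every exact black-box kernel there is a $P$ such that $\beta_P\le C(1+q_P)/d$, while the ideal kernel changes model with probability at least $1/5$.*

*(b) If the kernel never makes more than $K\ge1$ queries, there is a $P$ of rank $m$ such that $\beta_P\le2e^{-d/(64K)}$, while the ideal kernel changes model at every step.*

*(c) Let $\varepsilon>0$. Suppose an algorithm estimates $\log\det J$ to within $\varepsilon$, with probability at least $2/3$, for all the matrices $J=e^{\varepsilon sP}$. Then it makes at least $d/C$ expected queries on one of them. These matrices satisfy $D_\varepsilon(J)\le d$.*

The proof is in Appendix A.3. Part (a) matches Theorem 2(a) at $\varepsilon=1/2$. Part (b) matches the exponent in Theorem 2(b) when $s\le1/5$. Part (c) matches Theorem 1, apart from the additive term $\log(1/\varepsilon)$. Taking $s=1$ shows that a few large distortions are costly. Taking $s$ small shows that many small ones are costly too.

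**The role of the inverse.** Our weights are positive and unbiased with no promise about $J$. Differentiating only the forward program cannot achieve this cheaply.

**Theorem 4.** *Suppose a randomized algorithm uses only products with $J$ and $J^\top$. Suppose that for every invertible $J$ it halts almost surely and returns $W\ge0$ with $\mathbb EW=|\det J|$. Then for Lebesgue-almost every $J$, almost every run with $W>0$ uses at least $n$ passes.*

The proof is in Appendix A.4. The conclusion covers matrices arbitrarily close to the identity, on which Theorem 1 uses $O(1)$ expected passes for fixed $\varepsilon$.

**Future work.** Our lower bounds are worst-case over matrices with $D(J)\le d$. We do not know whether $\Omega(D(J))$ holds for random rotations of every individual spectrum. The bounds do not constrain compilers that inspect the program text, or samplers that cache determinants between steps. It also remains open whether forward mode alone achieves the cost in Theorem 1, and how the algorithm behaves under rounding.

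## A Appendix

### A.1 Proof of Proposition 1

Refine the sets $A_\alpha$ so that the input and output labels are constant on each. Countably many analytic functions define these sets. For each such function, consider the points of $S$ at which it vanishes without vanishing on a neighborhood in $S$. These points form a $\lambda$-null set. Any point outside all these null sets has a neighborhood in $S$ contained in a single $A_\alpha$.

Let $S_0$ be the set of points with such a neighborhood. It is open and has full measure. On it, $f$ is analytic, and $G_f$ restricted to the tangent space is the differential of $f$. Define $S'_0$ from $g$ in the same way.

Both $f$ and $g$ preserve dimension, and each agrees on countably many sets with locally Lipschitz maps. So both send null sets to null sets. Hence $S_0\cap f^{-1}(S'_0)$ and $S'_0\cap g^{-1}(S_0)$ are open and have full measure. The maps $f$ and $g$ are mutually inverse analytic maps between these two sets, and the chain rule gives the formula for $J^{-1}$. ∎

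### A.2 Proof of Lemma 4

Write $D=D_\varepsilon(J)$, and let $c_*$ attain the minimum in its definition. At most $D$ singular values satisfy $|\log(\sigma_i/c_*)|\ge\varepsilon$. For the others, use $|e^{2u}-1|\le4|u|$, which holds for $|u|\le1/2$. This gives symmetric matrices $L$ and $H$ with
$$c_*^{-2}J^\top J=I+L+H,\qquad\operatorname{rank}L\le D\le k/4,\qquad\|H\|_F\le4\varepsilon\sqrt D.$$

**The scale.** Put $\tau=c^2/c_*^2-1$. This is the $\lceil k/2\rceil$-th eigenvalue of $U^\top LU+U^\top HU$. By Weyl's inequalities, it lies between the eigenvalues of $U^\top HU$ with indices $\lceil k/2\rceil\pm\operatorname{rank}L$. Counted from either end, these indices are at least $k/4$. Hence $\tau^2\le4\|U^\top HU\|_F^2/k$.

Also $\mathbb E\|U^\top HU\|_F^2\le\mathbb E\|HU\|_F^2=k\|H\|_F^2/n$. So, with probability at least $19/20$,
$$\tau^2\le1280\,\varepsilon^2D/n\le1/4,$$
where the last step holds for large $C_\delta$. Condition on this event. Then
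$$A:=c^{-2}J^\top J-I=\frac{L+(H-\tau I)}{1+\tau}$$
is the sum of a matrix of rank at most $D$ and a matrix of Frobenius norm at most $80\varepsilon\sqrt D$.

Let $s_j$ be the singular values of $A$ in decreasing order, and put $h=\lfloor k/2\rfloor$. Since $h+1-D\ge k/4$, we obtain
$$R:=\Big(\sum_{j>h}s_j^2\Big)^{1/2}\le80\varepsilon\sqrt D,\qquad s_{h+1}\le160\,\varepsilon\sqrt{D/k}.$$

**The subspace.** We use Theorems 10.5 and 10.6 of Halko et al. [2011]. Suppose $\Gamma$ is Gaussian with $h+p\le n$ columns, where $h,p\ge2$, and $\Pi$ projects onto the range of $A\Gamma$. They state that
$$\mathbb E\|(I-\Pi)A\|_F\le\Big(1+\frac h{p-1}\Big)^{1/2}R,$$
$$\mathbb E\|(I-\Pi)A\|\le\Big(1+\sqrt{\frac h{p-1}}\Big)s_{h+1}+\frac{e\sqrt{h+p}}p\,R.$$
Take $p=\lceil k/2\rceil$. By Lemma 3, $F=(I-\Pi)A(I-\Pi)$. Therefore $\mathbb E\|F\|_F\le C\varepsilon\sqrt D$ and $\mathbb E\|F\|\le C\varepsilon\sqrt{D/k}$. For large $C_\delta$, Markov's inequality shows that each of the two required bounds fails with probability at most $1/40$. ∎

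### A.3 Proof of Theorem 3

Let $\Delta$ be an integer with $1\le\Delta\le m/8$. Run a query algorithm on a uniformly random projection of rank $m$, or on one of rank $m-\Delta$. Let $\mathsf P$ and $\mathsf Q$ be the two laws of its transcript, in either order. The transcript includes the algorithm's own randomness. Let $N$ be the number of queries.

**Lemma 5.** *(i) If $N\le K\le m/8$ always, then*
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{4\Delta^2}m\,\mathbb E_{\mathsf P}N,\qquad\mathbb E_{\mathsf Q}\Big[\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^2\Big]\le e^{4K\Delta^2/m}.$$
*(ii) For any algorithm, and any event $A$ with $\mathsf Q(A)\le e^{-1/2}\mathsf P(A)$, we have $\mathsf P(A)\le C\Delta^2\,\mathbb E_{\mathsf P}N/m$.*

*Proof.* Let the rank be $r$. Call a query *new* if it is not in the span $V$ of the earlier queries and answers. Other queries give no information.

We claim that after $j$ new queries, $V$ is $P$-invariant, has dimension $2j$, and carries a known restriction of rank $j$. We also claim that the restriction of $P$ to $V^\perp$ is conditionally uniform of rank $r-j$.

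Assume this holds for $j$. We may take the next new query to be a unit vector $v\perp V$. By rotation invariance, its answer is
$$Pv=bv+\sqrt{b(1-b)}\,u,\qquad b\sim\mathrm{Beta}\Big(\frac{r-j}2,\frac{n-r-j}2\Big),$$
where $u$ is an independent uniform unit vector orthogonal to $V$ and $v$. The plane spanned by $v$ and $u$ is invariant, and $P$ has rank one on it. Invariance under rotations of the remaining complement completes the induction.

Only the law of $b$ depends on $r$. Put $\omega=n/2-j$ and $\Lambda(z)=\log\mathrm B(z,\omega-z)$, where $\mathrm B$ is the beta function. Let $z_{\mathsf P}$ and $z_{\mathsf Q}$ be the first Beta parameters under the two laws. They differ by $\Delta/2$. The logarithm of the second moment of the one-step likelihood ratio is
$$\Lambda(2z_{\mathsf P}-z_{\mathsf Q})-2\Lambda(z_{\mathsf P})+\Lambda(z_{\mathsf Q})\le(\Delta/2)^2\sup\Lambda''.$$
On the interval involved, both $z$ and $\omega-z$ are at least $m/4$. The trigamma function satisfies $\psi'(z)\le2/z$ for $z\ge1$, so $\Lambda''\le16/m$. The displayed quantity is therefore at most $4\Delta^2/m$. By Jensen's inequality, so is the one-step KL divergence. The chain rule and iterated conditioning now give (i).

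For (ii), let $A'=A\cap\{N\le m/8\}$. If $\mathsf P(A')\le\frac45\mathsf P(A)$, then Markov's inequality gives $\mathsf P(A)\le40\,\mathbb E_{\mathsf P}N/m$. Otherwise $\mathsf Q(A')\le0.76\,\mathsf P(A')$. Apply (i) to the algorithm stopped after $\lfloor m/8\rfloor$ queries. Since KL divergence dominates squared Hellinger distance,
$$\frac{\mathsf P(A)}C\le\big(\sqrt{\mathsf P(A')}-\sqrt{\mathsf Q(A')}\big)^2\le\frac{4\Delta^2}m\,\mathbb E_{\mathsf P}N.\qquad∎$$

We turn to the theorem. The mass of model 1 divided by that of model 0 is $\kappa=e^{-s(m-\operatorname{rank}P)}$. The ideal kernel changes model with probability $2\kappa/(1+\kappa)$.

For the given kernel, let $a$ be the probability of leaving model 0, starting from its normalized distribution. Let $b$ be the corresponding probability for model 1. Invariance equates the two flows, so
$$a=\kappa b,\qquad\beta=2\kappa b/(1+\kappa).$$
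Use the subscripts $0$ and $1$ for averages over uniform projections of rank $m$ and rank $m-\Delta$ respectively. Then
$$\beta_0=a_0=b_0,\qquad a_1=e^{-s\Delta}b_1,\qquad\beta_1\le b_1.$$
A starting point in model 0 can be drawn with no query. A starting point in model 1 can be drawn with one query.

**(a)** Take $\Delta=\lceil1/s\rceil$. Then $1\le s\Delta\le2$, $\Delta\le m/8$ and $\Delta^2/m\le4/d$. For both ranks $\kappa\ge e^{-2}$, so the ideal kernel changes model with probability at least $1/5$.

At least one of the inequalities $a_1\le e^{-1/2}a_0$ and $b_0\le e^{-1/2}b_1$ holds. Otherwise $a_1>e^{-1}b_1\ge a_1$, which is impossible.

In the first case, apply Lemma 5(ii) to one step started in model 0, with $\mathsf P$ the law for rank $m$. In the second case, apply it to one step started in model 1, with $\mathsf P$ the law for rank $m-\Delta$. In both cases $A$ is the event that the model changes.

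Each model has stationary probability at least $1/9$, so $\mathbb E_{\mathsf P}N\le1+9q_i$ for the rank in question. Hence $\beta_i\le C(1+q_i)/d$ for some $i\in\{0,1\}$. An inequality between averages holds for at least one $P$.

**(b)** Take $\Delta=\lfloor sm/(8K)\rfloor$. If $\Delta=0$, then $d/K<8$ and the claimed bound exceeds $1$. Otherwise $K\le m/8$ and $sm/(16K)\le\Delta\le m/8$. Since $a_1\le e^{-s\Delta}$, the Cauchy–Schwarz inequality and Lemma 5(i) give
$$\beta_0=a_0\le\exp\Big(-\frac{s\Delta}2+\frac{2K\Delta^2}m\Big)\le e^{-s\Delta/4}\le e^{-d/(64K)}.$$
Some $P$ of rank $m$ satisfies the same bound.

**(c)** Take $\Delta=\lceil3/s\rceil\le4/s\le m/8$. The log-determinants for the two ranks differ by at least $3\varepsilon$. Let $A$ be the event that the estimate is within $\varepsilon$ of $\varepsilon sm$. It has probability at least $2/3$ for rank $m$, and at most $1/3$ for rank $m-\Delta$. Lemma 5(ii) gives $\mathbb EN\ge m/(C\Delta^2)\ge d/C$. ∎

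### A.4 Proof of Theorem 4

Let $J$ have independent standard Gaussian entries. Let $\mathcal T$ be the transcript, including the algorithm's randomness. For $t>0$, unbiasedness gives
$$\mathbb E\big[W\cdot t^{-1}\Pr(|\det J|<t\mid\mathcal T)\big]=t^{-1}\,\mathbb E\big[|\det J|\,\mathbf 1_{|\det J|<t}\big]\le\Pr(|\det J|<t).$$
The right side tends to $0$ with $t$. By Fatou's lemma, it suffices to show that on runs with fewer than $n$ passes,
$$\liminf_{j\to\infty}\,j\Pr(|\det J|<1/j\mid\mathcal T)>0\quad\text{almost surely.}\tag{3}$$

Let $V$ be the span of the vectors multiplied by $J$, and let $V'$ be the span of those multiplied by $J^\top$. On these runs, $\dim V+\dim V'<n$. Given $\mathcal T$, the matrix $J$ has a positive continuous Gaussian density on the affine space
$$\mathcal A=\{J+M: MV=0,\ M^\top V'=0\}.$$

Almost surely $J$ is invertible. Since $\dim V'^\perp>\dim V$, there is a vector $y\perp V'$ with $J^{-1}y\notin V$. Choose $z\perp V$ with $z^\top J^{-1}y\ne0$. The line $J+uyz^\top$, for $u\in\mathbb R$, lies in $\mathcal A$. Along it the determinant is
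$$(1+u\,z^\top J^{-1}y)\det J,$$
which is affine and nonconstant in $u$. So the determinant has a zero on $\mathcal A$ at which its differential along $\mathcal A$ is nonzero. Near that zero it is a coordinate function, which proves (3).

Thus $W=0$ almost surely on runs with fewer than $n$ passes. The Gaussian law is equivalent to Lebesgue measure, so Fubini's theorem completes the proof. ∎
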